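# A Min–Max Theorem for the Fleet Size under Anticipated Disruptions on Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many vehicles are needed to operate a timetable when delays and extra trips occur in prescribed combinations and are revealed over time. Vehicles are identical, time is discrete, and trips are no faster than deadheading. The dispatcher may reschedule freely but cannot use future information. We prove that if the road network is a tree, then for every finite family of scenarios the minimum fleet equals the largest number of pairwise conflicting trips, which may belong to different scenarios. This extends Dilworth's fleet size formula to uncertain timetables. Among triangle-free networks, only trees have this property. On a tree, an optimal policy is computed in time proportional to the number of road vertices times the size of the scenario tree. If any $\Gamma$ of the anticipated disruptions may occur, there can be exponentially many scenarios. The problem is then polynomial on trees with a fixed number of terminals and coNP-complete on general trees. For explicitly listed scenarios on a network with $\beta\ge1$ independent cycles, we come within $\beta-1$ vehicles of the optimum in polynomial time, and exact solution is NP-hard for $\beta=2$.

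*Keywords:* vehicle scheduling; robust planning; deficit function; min–max theorem

## 1. Introduction

A bus operator plans its vehicle routes before it knows which trips will be late and which extra trips will be requested. Many of these disruptions can be anticipated from past data. Uçar et al. (2017) exploit this in the multi-depot vehicle scheduling problem. For every anticipated disruption, their plan contains two routes that can be partially swapped to recover it.

Their work exposes a difficulty, known as *double counting*: a route that has recovered one disruption may be unable to recover another. They avoid it by dedicating routes to disruptions, which gives up all sharing of recovery capacity. Whether sharing is safe depends on which disruptions can occur together. It also depends on when they become known, since a vehicle may have to start moving before the dispatcher learns where it is needed.

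We therefore study the following question. *Given the possible combinations of disruptions and the times at which they are revealed, when does a fleet admit a plan that can always be recovered?*

Checking each scenario separately does not answer it. Take a hub with $m$ spokes of length $L$, and one extra trip that may be requested at the end of any spoke. Each scenario needs one vehicle. With notice $L$, one vehicle at the hub suffices. With notice $L-1$, the operator needs $m$.

In general the question is a multistage integer program. We show that it has an exact combinatorial answer when the road network is a tree. This class includes corridors, hub-and-spoke systems, and trunk lines with branches. Our results are the following.

- ◇ On a tree, the minimum fleet equals the largest number of pairwise conflicting trips. It also equals a maximum of sums of deficit functions. One recursion gives both an optimal policy and a proof of its optimality. Every other triangle-free network has an instance that violates both formulas (Theorem 4.1).
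- ◇ On a tree with $m$ terminals, at most $m$ scenarios determine the fleet. Notice of half the longest deadheading time between terminals makes uncertainty free in terms of vehicles, and this threshold is sharp (Corollaries 4.1 and 4.2).
- ◇ Suppose any $\Gamma$ of the listed disruptions may occur. On trees with a fixed number of terminals, we minimize the fleet in polynomial time for arbitrary $\Gamma$. If the tree is a path, we also minimize the planned deadheading cost. With an unbounded number of terminals, the fleet problem is coNP-complete (Theorem 4.2).
- ◇ On a tree, each recovery from delays and extra trips can be obtained by a sequence of pairwise swaps (Proposition 4.1).
- ◇ For explicitly listed scenarios on a network with $\beta\ge1$ independent cycles, we use at most $\beta-1$ vehicles more than the optimum. Unless P = NP, this error is best possible for $\beta=2$, and its linear order is best possible in general (Theorem 5.1).

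Our model differs from that of Uçar et al. (2017). A recovery may use several swaps, including swaps between vehicles of different depots, and our main objective is the fleet size. We do not optimize the cost of returning each vehicle to its own depot when there are several depots.

## 2. Related Literature

For a known timetable, Dantzig and Fulkerson (1954) minimize the fleet by linear programming. By the theorem of Dilworth (1950), the optimum equals the largest number of pairwise incompatible trips. Without deadheading, it is the sum of the maxima of the terminals' deficit functions (Salzborn 1972, Gertsbach and Gurevich 1977). Ceder and Stern (1981) use these functions to insert deadheading trips.

Disruptions have been treated both during operations and at the planning stage. Huisman et al. (2004) and Li et al. (2007) reschedule vehicles during operations. Shebalov and Klabjan (2006), who introduced the term double counting, build swap opportunities into the plan, as do Tekiner et al. (2009) and Uçar et al. (2017). Castro et al. (2024) impose chance constraints. Erera et al. (2009) give conditions for the recoverability of empty repositioning plans in a two-stage model. We are not aware of an earlier min–max formula for the fleet under an arbitrary multistage information structure.

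The closest mathematical results come from other areas. Cohen et al. (2020) show that fractional and integral guard strategies are equivalent in the spy game on trees, and deduce a polynomial algorithm. Our integrality result is of the same kind, but it covers timed trips and arbitrary scenario trees, and it comes with a combinatorial dual. Tamir (1983) proves the balancedness of ball covering problems on trees. His result gives the case of our formula in which each scenario has one trip and all information arrives at once.

Dehghani et al. (2017) solve the stochastic $k$-server problem with listed scenarios on lines and circles by rounding a linear program. Their servers face no travel time constraints, and our rounding in Section 5 is in the same spirit. We also use the least-element principle of Cottle and Veinott (1972). Proposition 4.1 adapts a known connectivity property of matchings in chordal bipartite graphs (Dyer et al. 2017).

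## 3. Vehicle Scheduling Problem with Disruptions Revealed over Time

The road network is a connected simple graph $G=(V,E)$. Crossing an edge takes one time unit in either direction, so longer roads are represented by paths. The distance $\delta_{uv}$ is the deadheading time from $u$ to $v$. A set $X\subseteq V$ contains the $m$ terminals.

A trip $i$ has an origin $x_i\in X$, a destination $y_i\in X$ and a departure time $s_i\in\{0,\dots,T-1\}$. A *scenario* $\omega$ specifies a set of trips and their integer arrival times $a_i$. We assume that

$$a_i\ge s_i+\max\{1,\delta_{x_iy_i}\}.\tag{1}$$

An instance has finitely many scenarios. They may differ by delays, extra trips and cancellations. Throughout, the input size counts $|V|$ and $T$, as is usual for time-space networks.

Information is described by equivalence relations $\equiv_t$ on the scenarios, each refining the previous one. The relation $\omega\equiv_t\omega'$ means that the two scenarios cannot be distinguished at time $t$. It requires that the same trips have departed, and the same trips have arrived, by time $t$. For $t<0$, all scenarios are equivalent.

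A *policy* places $N$ identical vehicles at vertices, independently of the scenario. At each time $t$, every free vehicle waits, deadheads along an edge, or starts a trip from its current vertex. These decisions must coincide in scenarios that are equivalent at $t$. Every trip of every scenario must depart on time.

Let $N^*$ be the smallest fleet that admits a policy. If runs from and to the depots have no time restrictions, as in Uçar et al. (2017), then depots with capacities $C^d$ suffice exactly when $\sum_d C^d\ge N^*$.

A *period* is a pair $e=(t,\omega)$, where $(t,\omega)$ and $(t,\omega')$ are identified if $\omega\equiv_t\omega'$. It represents the interval $[t,t+1]$ together with what is known at its start. The periods are the edges of the *scenario tree* $S$, in which $(0,\omega),\dots,(T-1,\omega)$ form a path from the root $\sigma_0$. We write $\sigma\in e$ if node $\sigma$ is one of the two ends of $e$.

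The *deficit* $D_v(e)=D_v(t,\omega)$ is the number of trips of $\omega$ that have departed from $v$ by time $t$, minus the number that have arrived at $v$ by time $t$. It is zero for $v\notin X$.

**Definition 3.1** *A* job *is a trip together with a period in which it departs. Two jobs* conflict *if the instance obtained by deleting all other jobs, while keeping $S$, needs two vehicles.*

Conflicts are easy to recognize. Let $s_i\le s_j$. If a scenario contains both jobs, they conflict exactly when $a_i+\delta_{y_ix_j}>s_j$ in that scenario. This is the usual incompatibility. Otherwise, let $\tau$ be the first time at which their scenarios can be distinguished. The jobs conflict exactly when

$$\delta_{x_ix_j}>(s_i-\tau)+(s_j-\tau),\tag{2}$$

that is, when no position at time $\tau$ is close enough to both origins.

To model the problem, fix a vertex $o$. Let $\chi_v=1$ for $v=o$ and $\chi_v=0$ otherwise. For each edge $uv$ and node $\sigma$, the variable $F_{uv}(\sigma)=-F_{vu}(\sigma)$ is the net number of empty moves from $u$ to $v$ up to $\sigma$. It includes a fictitious initial distribution of the fleet from $o$. Consider

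$$
\begin{aligned}
\text{minimize}\quad & N\\
\text{subject to}\quad & N\chi_v+\sum_{u:\,uv\in E}\ \min_{\sigma\in e}F_{uv}(\sigma)\ \ge\ D_v(e)\qquad\text{for all } v\in V\text{ and all periods } e.
\end{aligned}\tag{3}
$$

**Lemma 3.1** *On every network, a policy with $N$ vehicles exists if and only if (3) has an integer solution $(N,F)$. The policy associated with $F$ sends $(F_{uv}(\sigma')-F_{uv}(\sigma))^+$ empty vehicles from $u$ to $v$ in the period from $\sigma$ to $\sigma'$.*

*Proof.* See Appendix A. □

## 4. Solution Methodology for Tree Networks

We first state the min–max theorem and its consequences. We then treat scenario families that are too large to list, and finally relate the resulting policies to swaps.

### 4.1. The Min–Max Theorem

Give the edges of $S$ unit length, and let $\rho(e,e')$ be the distance between the midpoints of $e$ and $e'$. It is an integer, and $\rho(e,e')\le1$ exactly when the periods share an end.

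**Definition 4.1** *A* cut *on $U\subseteq V$ is a family of periods $(e_v)_{v\in U}$ with $\rho(e_u,e_v)\le\delta_{uv}$ for all $u,v\in U$. Its* value *is $\sum_{v\in U}D_v(e_v)$.*

For $e_v=(t_v,\omega_v)$, the condition $\rho(e_u,e_v)\le\delta_{uv}$ is equivalent to

$$|t_u-t_v|\le\delta_{uv}\qquad\text{and}\qquad \omega_u\equiv_{\lfloor (t_u+t_v-\delta_{uv})/2\rfloor}\omega_v .\tag{4}$$

Indeed, $\rho(e_u,e_v)=|t_u-t_v|$ if the two scenarios are equivalent at time $\min\{t_u,t_v\}$. Otherwise $\rho(e_u,e_v)=t_u+t_v-2\tau+1$, where $\tau$ is the first time at which they can be distinguished.

Thus each terminal chooses its own time and its own scenario. The closer two terminals are, the longer their scenarios must agree.

Now let $G$ be a tree rooted at $o$, and let $\mathrm{ch}(v)$ be the set of children of $v$. Working from the leaves to the root, compute

$$W_v(e)=D_v(e)+\sum_{c\in \mathrm{ch}(v)}\max_{\sigma\in e}H_c(\sigma),\qquad H_v(\sigma)=\max_{e\ni\sigma}W_v(e).\tag{5}$$

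This recursion runs over the road network rather than over time, so it never enumerates configurations of the fleet.

**Theorem 4.1** *If $G$ is a tree, every instance has the following properties.*

*(i) The minimum fleet is*

$$N^*=\max\Big\{\sum_{v\in X}D_v(t_v,\omega_v)\ :\ \text{(4) holds for all }u,v\in X\Big\}.$$

*(ii) $N^*$ equals the largest number of pairwise conflicting jobs. The conflict graph of the jobs is perfect.*

*(iii) An optimal integer solution of (3) is given by $N=\max_eW_o(e)$ and $F_{vc}=H_c$ for $c\in\mathrm{ch}(v)$. Given the deficits, this solution and an optimal cut are found in $O(|V||S|)$ arithmetic operations.*

*Conversely, if $G$ has a cycle and no triangle, there is an instance on $G$, with suitably placed terminals and four scenarios, in which both formulas for $N^*$ fail.*

*Proof.* See Appendix B. □

The exclusion of triangles is mild, since halving the time unit removes them. Part (ii) describes exactly when recovery capacity can be shared on a tree. If $N$ vehicles are insufficient, there are $N+1$ jobs no two of which can be entrusted to the same vehicle.

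### 4.2. Critical Scenarios, Notice and Road Closures

**Corollary 4.1** *On a tree with $m$ terminals, $N$ vehicles suffice if and only if they suffice for every subfamily of at most $m$ scenarios.*

*Proof.* A policy restricts to every subfamily. Conversely, an optimal cut on $X$ uses at most $m$ scenarios, and it is a cut of the same value for that subfamily. □

The example in Section 1 shows that $m$ cannot be reduced.

An instance has *notice $L$* if $D_v(t,\omega)=D_v(t,\omega')$ for all $v$ whenever $\omega\equiv_{t-L}\omega'$. Let $N(\omega)$ be the minimum fleet when $\omega$ is known in advance, and let $\Delta=\max_{u,v\in X}\delta_{uv}$.

**Corollary 4.2** *On a tree, every instance with integer notice $L\ge\Delta/2$ satisfies $N^*=\max_\omega N(\omega)$. For each integer $0\le L<\Delta/2$, some instance with notice $L$ and the same network and terminals violates this equality.*

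*Proof.* Since $G$ is a tree, we can choose $o$ within distance $\lceil\Delta/2\rceil\le L$ of every terminal. Extend an optimal cut to $o$ by Lemma B.1. By (4), $t_o\ge t_v-\delta_{ov}$, so $\omega_v$ and $\omega_o$ are equivalent at time $t_v-\delta_{ov}\ge t_v-L$. Replacing every $\omega_v$ by $\omega_o$ therefore preserves the value of the cut. Hence $N^*\le N(\omega_o)$. The inequality $N^*\ge\max_\omega N(\omega)$ is immediate.

If $2L<\Delta$, take two scenarios that are distinguishable at time 0. Give each one trip departing at time $L$, with the two origins at distance $\Delta$. These trips conflict by (2). □

Deadheading can be uncertain as well. Suppose that in each period some edges are closed to empty vehicles, in one direction or both. Such closures can represent bad weather or congestion.

**Corollary 4.3** *Part (ii) of Theorem 4.1 holds on trees with period-dependent closures, provided that in every scenario an empty vehicle leaving with a trip can reach the destination no later than that trip. Conflicts are understood as in Definition 3.1.*

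*Proof.* See Appendix B. □

### 4.3. A Budget of Anticipated Disruptions

In the *budget model*, the input consists of a nominal timetable, a list $K$ of disruptions and an integer $\Gamma$. A disruption $k$ is an extra trip, or a given delay in the arrival of a nominal trip. At most one delay is listed for each trip.

If $k$ occurs, it is announced at a given time $\theta_k\in\{0,\dots,T-1\}$. This is no later than the departure of the extra trip, or the scheduled arrival of the delayed trip. The scenarios are the sets $\omega\subseteq K$ with $|\omega|\le\Gamma$. Two scenarios are equivalent at time $t$ if they contain the same disruptions with $\theta_k\le t$.

The *plan* of a policy is its behavior in the scenario $\emptyset$. Since $S$ can be exponentially large, we say that a policy is computed in polynomial time if its initial placement and its decisions in any given period are.

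**Theorem 4.2** *Consider the budget model, with $\Gamma$ part of the input.*

*(i) On trees with a fixed number of terminals, $N^*$ and a policy with $N^*$ vehicles can be computed in polynomial time.*

*(ii) Let $G$ be a path with a fixed number of terminals and nonnegative edge costs. Given $N\ge N^*$, a policy with $N$ vehicles whose plan has minimum deadheading cost can be computed in polynomial time.*

*(iii) On trees with an unbounded number of terminals, deciding whether $N^*\le N$ is coNP-complete. This holds even if only one vertex has degree greater than two.*

*Proof.* See Appendix C. □

In part (ii) we may also require that vehicles start at capacitated depots, and that the plan returns to each depot as many vehicles as it sent out. With one depot, this is the usual condition on routes. For fixed $\Gamma$, the tree $S$ has polynomial size, so Theorem 4.1 gives a polynomial algorithm for any number of terminals.

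### 4.4. Recovery by Swapping

A *swap* splits two routes at one connection each and exchanges their remaining parts. Either part of a route may be empty.

**Proposition 4.1** *Let $G$ be a tree. Fix a timetable of $n$ trips, and a place and a time at which each of $N\ge1$ vehicles becomes free. Any feasible schedule can be turned into any other by fewer than $n+N$ swaps, with every intermediate schedule feasible.*

*Proof.* See Appendix D. □

In the budget model, the current schedule of a policy is what it will do if nothing further is announced. Suppose new disruptions are announced. Take the new current schedule, delete the new extra trips and undo the new delays. By (1), the result is feasible for the old timetable, so it can be reached from the old schedule by swaps. After these swaps, the new delays and extra trips fit into gaps in the routes. On a tree, repeated swapping is therefore as powerful as arbitrary rescheduling.

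## 5. Networks with Cycles

Let $\beta=|E|-|V|+1$ be the number of independent cycles of $G$. It does not depend on how finely the roads are subdivided.

**Theorem 5.1** *Suppose the scenarios are listed explicitly.*

*(i) If $\beta\ge1$, a policy with at most $N^*+\beta-1$ vehicles can be computed in polynomial time. In particular, networks with one cycle are solved exactly.*

*(ii) Deciding whether $N^*\le N$ is NP-hard on networks with $\beta=2$.*

*(iii) There is a constant $\varepsilon>0$ such that finding a policy with at most $N^*+\varepsilon\beta$ vehicles on general networks is NP-hard.*

*Proof.* See Appendix E. □

The error in part (i) is independent of the horizon and of the numbers of trips and scenarios.

## 6. Conclusions

On a tree network, pairwise conflicts determine the fleet needed to recover from anticipated disruptions, whatever their possible combinations and announcement times. The resulting formula gives optimal policies, short proofs that a fleet is too small, and the exact notice at which uncertainty stops costing vehicles. Two independent cycles already make the problem NP-hard. We have not determined the complexity of minimizing the planned cost on branching trees, or the effect of limiting the number of swaps in each recovery.

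## Appendix A. Proof of Lemma 3.1

For a period $e$ from $\sigma$ to $\sigma'$, put

$$q_v(e)=N\chi_v+\sum_uF_{uv}(\sigma)-D_v(e).$$

Since $\min\{y,y'\}=y-(y-y')^+$, the constraint of (3) for $v$ and $e$ is equivalent to

$$q_v(e)\ge\sum_u\big(F_{vu}(\sigma')-F_{vu}(\sigma)\big)^+.\tag{A.1}$$

Suppose that $N\chi_v+\sum_uF_{uv}(\sigma_0)$ vehicles start at each $v$. Suppose also that, in all periods preceding $e$, every trip departed and the increments of $F$ equal the net empty moves. Counting vehicles shows that $q_v(e)$ is then the number of free vehicles at $v$ at the start of $e$, minus the number of trips leaving $v$ in $e$.

Given a policy, choose an integer flow $F(\sigma_0)$ that produces its initial placement. This is possible because $G$ is connected. Extend $F$ along $S$ by adding the net empty moves of each period. Then $q_v(e)$ is at least the number of empty vehicles leaving $v$ in $e$, which implies (A.1).

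Conversely, let $(N,F)$ be an integer solution. The initial numbers defined above sum to $N$. They are nonnegative by (3), because deficits at time 0 are nonnegative. Now proceed from the root of $S$. By (A.1), each vertex has enough free vehicles in each period for its departing trips and the prescribed empty moves. Assign the vehicles to these tasks in a fixed order. The decisions depend only on the period, so they form a policy. □

## Appendix B. Proofs of Theorem 4.1 and Corollary 4.3

The first two lemmas hold on every network.

**Lemma B.1** *Every cut on a nonempty set $U\subseteq V$ extends to a cut on $V$.*

*Proof.* It suffices to add one vertex $v\notin U$. Regard $S$ as a metric tree. For $u\in U$, take the closed ball of radius $\delta_{uv}$ around the midpoint of $e_u$. Any two of these balls meet, because $\rho(e_u,e_w)\le\delta_{uw}\le\delta_{uv}+\delta_{wv}$. Finitely many pairwise intersecting subtrees of a tree have a common point. Let $e_v$ be a period containing such a point. Then $\rho(e_u,e_v)\le\delta_{uv}+1/2$, and integrality gives $\rho(e_u,e_v)\le\delta_{uv}$. □

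Let $B$ be the largest value of a cut on $X$. Let $\kappa$ and $\gamma$ be the clique number and the chromatic number of the conflict graph.

**Lemma B.2** *Every instance satisfies $B\le\kappa\le\gamma\le N^*$.*

*Proof.* We first show that $B\le N^*$. Extend a cut to $V$, which leaves its value unchanged, and add the constraints of (3) for the pairs $(v,e_v)$. For each edge $uv$, the periods $e_u$ and $e_v$ share an end $\sigma$. The two terms belonging to this edge therefore sum to at most $F_{uv}(\sigma)+F_{vu}(\sigma)=0$. Hence $N\ge\sum_vD_v(e_v)$.

Next fix a cut. Let $J^+$ be the set of jobs $i$ whose departure is counted in $D_{x_i}(e_{x_i})$. Let $J^-$ be the set of jobs $i$ whose arrival is counted in $D_{y_i}(e_{y_i})$. The value of the cut is

$$|J^+|-|J^-|\le|J^+\setminus J^-|.$$

Take two jobs in $J^+\setminus J^-$ and delete all other jobs. The same periods still form a cut, and its value is now 2. By the previous paragraph, this instance needs two vehicles. Thus the jobs in $J^+\setminus J^-$ conflict pairwise, and $B\le\kappa$.

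Clearly $\kappa\le\gamma$. Finally, a policy assigns each job to one vehicle, since the assignment depends only on the departure period. By (1), a vehicle can imitate a deleted job: it deadheads to the destination and waits until the trip would have arrived. The relations $\equiv_t$ reveal that time when it is reached. Two jobs of the same vehicle therefore do not conflict, which gives $\gamma\le N^*$. □

**Lemma B.3** *Let $G$ be a tree, and let the numbers $D_v(e)$ be arbitrary integers. The solution in Theorem 4.1(iii) is integral and minimizes $N$ over all real solutions of (3). Moreover, $W_v(e)$ is the largest value of a cut on the subtree rooted at $v$ that has $e_v=e$.*

*Proof.* Write $f_c=F_{vc}$ for $c\in\mathrm{ch}(v)$. For $v\ne o$, the constraint of (3) becomes

$$\min_{\sigma\in e}f_v(\sigma)\ \ge\ D_v(e)+\sum_{c\in\mathrm{ch}(v)}\max_{\sigma\in e}f_c(\sigma).\tag{B.1}$$

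For $v=o$, the left-hand side is replaced by $N$. By (5), the integers $f=H$ and $N=\max_eW_o(e)$ satisfy these constraints.

The right-hand side of (B.1) is nondecreasing in the variables of the children. Induction from the leaves shows that every real solution has $f_v\ge H_v$ for all $v\ne o$. It follows that $N\ge\max_eW_o(e)$.

By the triangle inequality, a family of periods on a subtree is a cut exactly when the periods of adjacent vertices share an end. Once $e_v=e$ is fixed, the cuts below different children can be chosen independently. By induction, the best value below a child $c$ is

$$\max_{\sigma\in e}\ \max_{e'\ni\sigma}W_c(e')=\max_{\sigma\in e}H_c(\sigma).$$

This proves the last statement. □

**Proof of Theorem 4.1.** Lemmas 3.1 and B.3 show that $N^*=\max_eW_o(e)$ and that this number is the value of a cut on $V$. Deficits vanish outside $X$, so $N^*\le B$. All inequalities of Lemma B.2 are therefore equalities.

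Deleting jobs gives another instance, whose conflict graph is the corresponding induced subgraph. Thus $\kappa=\gamma$ for every induced subgraph, and the conflict graph is perfect.

Recursion (5) takes $O(|S|)$ operations for each vertex and edge of $G$. Tracing back the maximizers gives an optimal cut. This proves (i)–(iii).

For the converse, let $C$ be a shortest cycle. Its length is $g\ge4$, and we put $k=\lfloor g/2\rfloor\ge2$. Distances along a shortest cycle equal distances in $G$. Choose adjacent vertices $u_0,u_1$ on $C$. For $i=0,1$, choose $w_i$ on $C$ at distance $k$ from $u_i$.

Take four scenarios, all distinguishable at time 0, with one round trip each. Two trips leave $u_0$ and $u_1$ at time 1. The other two leave $w_0$ and $w_1$ at time $k-1$. We have

$$\delta_{u_0u_1}\le2,\qquad \delta_{u_iw_j}\le k,\qquad \delta_{w_0w_1}\le k\le 2k-2.$$

By (2), no two jobs conflict, so $B\le\kappa=1$.

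A single vehicle would have to start within distance 1 of both $u_0$ and $u_1$. As $G$ has no triangle, it would start at some $u_i$. It then cannot reach $w_i$ by time $k-1$. Hence $N^*\ge2$. □

**Proof of Corollary 4.3.** If the direction from $u$ to $v$ is closed in the period from $\sigma$ to $\sigma'$, add the constraint $F_{uv}(\sigma')\le F_{uv}(\sigma)$ to (3). Both directions of the proof of Lemma 3.1 remain valid.

Each new constraint compares two values of a single function $f_v$. Write $\sigma\preceq_v\sigma'$ if a possibly empty chain of new constraints gives $f_v(\sigma)\le f_v(\sigma')$. In (5), replace the definition of $H_v$ for $v\ne o$ by

$$H_v(\sigma')=\max\{W_v(e):\ \sigma\preceq_v\sigma'\text{ for some }\sigma\in e\}.$$

Then $f=H$ and $N=\max_eW_o(e)$ satisfy (B.1) and the new constraints.

Tracing back the maximizers gives periods $(e_v)$ with $\sum_vD_v(e_v)=N\ge N^*$. For each child $c$ of $v$, there are $\sigma\in e_c$ and $\sigma'\in e_v$ with $\sigma\preceq_c\sigma'$. When the constraints for the pairs $(v,e_v)$ are added, the edge $vc$ contributes at most $f_c(\sigma)-f_c(\sigma')\le0$. The sum of the deficits at these periods is therefore a lower bound on the fleet in every instance with the same scenario tree and closures.

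The two-job argument of Lemma B.2 now gives $N^*\le\kappa$. Under the stated assumption, a vehicle imitates a deleted job by advancing towards its destination whenever the next edge is open. Hence $\gamma\le N^*$. Perfection follows as before. □

## Appendix C. Proof of Theorem 4.2

An *anchor* is a requirement $\sigma\in e_v$, for a given vertex $v$ and a given node $\sigma$.

**Lemma C.1** *In the budget model, let $G$ be a tree with a fixed number of terminals and leaves. Given a subtree $Q$ and at most two anchors in $Q$, the largest value of a cut on $Q$ that satisfies the anchors can be computed in polynomial time. We take this value to be $-\infty$ if there is no such cut.*

*Proof.* Let $U$ contain the terminals of $Q$, the anchored vertices, and the vertices whose degree in $Q$ differs from two. The size of $U$ is bounded by a constant. By Lemma B.1, it suffices to optimize over cuts on $U$.

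Enumerate the at most $T^{|U|}$ vectors $(t_v)_{v\in U}$ that satisfy the first condition of (4). A node $\sigma$ at time $t$ is specified by the set $A$ of disruptions announced before $t$. The anchor $\sigma\in e_v$ means that $t_v\in\{t-1,t\}$ and $\{k\in\omega_v:\theta_k<t\}=A$.

Once the times are fixed, the remaining conditions have three forms:

- a given disruption belongs to both or neither of $\omega_u$ and $\omega_v$;
- a given disruption must, or must not, belong to $\omega_v$;
- $|\omega_v|\le\Gamma$.

Each disruption affects a different trip, so

$$D_v(t_v,\omega_v)=D_v(t_v,\emptyset)+\sum_{k\in\omega_v}g_{kv}$$

for known integers $g_{kv}$. Process the disruptions one at a time. For each $k$, choose the set $\{v\in U:k\in\omega_v\}$ among the at most $2^{|U|}$ sets allowed by the first two conditions. Only the cardinality bounds link different disruptions. Dynamic programming over the vector of current cardinalities solves the problem with at most $(|K|+1)^{|U|}$ states per step. □

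**Part (i).** Delete the vertices that lie on no path between terminals. By Theorem 4.1(i), this does not change $N^*$, and every remaining leaf is a terminal. Lemma C.1 with $Q=G$ gives $N^*$.

By Lemma B.3, $H_v(\sigma)$ is the largest value of a cut on the subtree rooted at $v$ with the anchor $\sigma\in e_v$. Lemma C.1 computes this number for any given $\sigma$. Lemma 3.1 then gives the initial placement and the decisions in any period.

**Part (ii).** Number the path $0,\dots,n$, with $o=0$. Put $f_0\equiv N$ and $f_{n+1}\equiv0$. The constraints (B.1) become

$$f_i(\sigma)-f_{i+1}(\sigma')\ge D_i(e)\qquad(0\le i\le n,\ \ \sigma,\sigma'\in e).\tag{C.1}$$

For $0\le i<j\le n+1$, let $\ell_{ij}(\sigma,\sigma')$ be the largest value of a cut on $\{i,\dots,j-1\}$ with anchors $\sigma\in e_i$ and $\sigma'\in e_{j-1}$. Omit the first anchor if $i=0$ and the second if $j=n+1$. Lemma C.1 computes each of these numbers.

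Let $P$ be the set of the $T+1$ nodes of the scenario $\emptyset$. Consider integers $z_i(\sigma)$ for $\sigma\in P$, with $z_0\equiv N$ and $z_{n+1}\equiv0$. We claim that they extend to an integer solution of (C.1) if and only if

$$z_i(\sigma)-z_j(\sigma')\ge\ell_{ij}(\sigma,\sigma')\qquad(i<j,\ \ \sigma,\sigma'\in P).\tag{C.2}$$

Necessity follows by adding (C.1) along a cut. For sufficiency, put $f=z$ on $P$. For $1\le i\le n$ and $\sigma\notin P$, define

$$f_i(\sigma)=\max_{j>i,\ \sigma''\in P}\big\{\ell_{ij}(\sigma,\sigma'')+z_j(\sigma'')\big\}.\tag{C.3}$$

This is a finite integer, because the terms with $j=n+1$ are finite. By (C.2), $f_i(\sigma)$ is at least the right-hand side of (C.3) also when $\sigma\in P$ or $i=0$.

Now take $\sigma,\sigma'\in e$. If $i=n$ or $\sigma'\in P$, then (C.1) follows from $\ell_{i,i+1}(\sigma,\sigma')\ge D_i(e)$. Otherwise $f_{i+1}(\sigma')=\ell_{i+1,j}(\sigma',\sigma'')+z_j(\sigma'')$ for some $j$ and $\sigma''$. Adding $e_i=e$ to the corresponding cut gives

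$$\ell_{ij}(\sigma,\sigma'')\ge D_i(e)+\ell_{i+1,j}(\sigma',\sigma''),$$

and (C.1) follows again. This proves the claim.

Let $c_i\ge0$ be the cost of the edge between $i-1$ and $i$. The planned deadheading cost of a policy is at least

$$\sum_{i=1}^n\ \sum_{\sigma\sigma'}c_i\,|z_i(\sigma')-z_i(\sigma)|,\tag{C.4}$$

where the inner sum runs over the periods of the scenario $\emptyset$. The policy of Lemma 3.1 attains this cost.

Minimizing a nonnegative combination of absolute differences, subject to difference constraints with integer bounds, is the dual of a minimum cost flow problem. An integer optimum can be found in polynomial time (Ahuja et al. 2003). System (C.2) has polynomial size, so minimizing (C.4) gives the optimal plan. Formula (C.3) supplies each recovery decision when it is needed.

The depot conditions mentioned after the theorem are difference constraints too. Capacities give $0\le z_i(\sigma_0)-z_{i+1}(\sigma_0)\le C^i$, with $C^i=0$ outside the depots. Assume that all nominal trips end by time $T$, and let $\sigma_T$ be the last node of $P$. The final and initial placements coincide exactly when, for each $i$, the difference $z_i(\sigma_T)-z_i(\sigma_0)$ equals the number of nominal departures minus arrivals in $\{i,\dots,n\}$. The same algorithm then finds an optimal plan or shows that none exists.

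**Part (iii).** A cut on $X$ with value greater than $N$ has polynomial size and can be checked by (4). By Theorem 4.1(i), the problem is in coNP.

For hardness, take a CNF formula with $n$ variables and $r$ clauses. Put $t^*=2r+2$, $T=t^*+2$ and $\Gamma=nr$. The network consists of a hub $o$ and disjoint spokes. They lead to a terminal $u_i$ at distance 1 for each variable $i$, and to a terminal $w_j$ at distance $2(t^*-2j)$ for each clause $j$.

All trips are round trips lasting one period. Thus $D_v(t,\omega)$ is the number of trips of $\omega$ that leave $v$ at time $t$. The trips are as follows.

- One nominal trip leaves $o$ at time $t^*$.
- For each variable $i$, value $b\in\{0,1\}$ and clause $j$, an extra trip may leave $u_i$ at time $t^*+b$. It is announced at time $2j+1$ if setting variable $i$ to $b$ satisfies clause $j$, and at time $2j$ otherwise.
- At $w_j$ there are $h_j=n(r-j)+1$ possible extra trips, each announced and departing at time $t^*$.

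Every cut has value at most $Z=1+nr+\sum_jh_j$. We show that $Z$ is attained exactly when the formula is satisfiable.

Suppose a cut attains $Z$. Then $t_o=t_{w_j}=t^*$ and $t_{u_i}=t^*+b_i$ for some values $b_i\in\{0,1\}$. Moreover, $\omega_{u_i}$ contains all $r$ trips associated with $(i,b_i)$. By (4), $\omega_{u_i}$ agrees with $\omega_o$ through time $2r+1$. Hence $\omega_o$ contains these $nr$ trips.

The scenario $\omega_{w_j}$ contains its own $h_j$ trips and agrees with $\omega_o$ through time $2j$. Let $p_j$ be the number of variables whose value $b_i$ does not satisfy clause $j$. The budget gives

$$h_j+n(j-1)+p_j\le nr,$$

that is, $p_j\le n-1$. So every clause is satisfied.

Conversely, take a satisfying assignment and use the same times. Let $\omega_o$ and all the $\omega_{u_i}$ consist of the $nr$ trips associated with the assignment. Let $\omega_{w_j}$ consist of its own $h_j$ trips and the trips of $\omega_o$ announced by time $2j$. The same count shows that the budgets hold.

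Condition (4) holds between the hub and every leaf. It holds between two leaves by the triangle inequality for $\rho$, because the path between them passes through $o$. This cut has value $Z$. Therefore $N^*\le Z-1$ exactly when the formula is unsatisfiable. □

## Appendix D. Proof of Proposition 4.1

A *release* is the end of a trip or the moment at which a vehicle first becomes free. A *start* is the beginning of a trip or one of $N$ dummy events at $o$, late enough to follow every release. A release at vertex $x$ and time $t$ is compatible with a start at vertex $y$ and time $s$ if $t+\delta_{xy}\le s$.

Trips have positive duration, so no matching of compatible pairs closes a cycle of trips. The perfect matchings between the $n+N$ releases and the $n+N$ starts therefore represent the feasible schedules. Exchanging the partners of two releases, when both new pairs are compatible, is a swap. The two connections lie on different routes, since otherwise the exchange would close a cycle.

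For a release $r=(x,t)$ and a start $d=(y,s)$, put $\alpha(r)=t+\delta_{ox}$ and $\alpha(d)=s-\delta_{oy}$. Let $\lambda(r,d)$ be the length of the common part of the paths from $o$ to $x$ and to $y$. The pair is compatible exactly when

$$\alpha(r)-\alpha(d)\le2\lambda(r,d).$$

Let $M\neq M'$ be perfect matchings. Among the releases with different partners in $M$ and $M'$, choose $r$ with the largest $\alpha(r)$. Let its partners be $d$ in $M$ and $d'$ in $M'$. Swaps are reversible, so we may assume that $\alpha(d)\le\alpha(d')$. Let $r'$ be the partner of $d$ in $M'$. It also has different partners in the two matchings, so $\alpha(r')\le\alpha(r)$.

The number $\alpha(r')-\alpha(d')$ is at most each of $\alpha(r')-\alpha(d)$, $\alpha(r)-\alpha(d)$ and $\alpha(r)-\alpha(d')$. Hence

$$\alpha(r')-\alpha(d')\le2\min\{\lambda(r',d),\lambda(r,d),\lambda(r,d')\}\le2\lambda(r',d').$$

The last inequality holds because all four paths from $o$ share an initial segment whose length is that minimum.

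We may therefore replace $rd'$ and $r'd$ in $M'$ by $rd$ and $r'd'$. This swap reduces the number of releases with different partners. That number is initially at most $n+N$ and never equals one, so fewer than $n+N$ swaps suffice. □

## Appendix E. Proof of Theorem 5.1

**Part (i).** With one auxiliary variable for each minimum, the relaxation of (3) is a linear program of polynomial size. Let $(N_0,F)$ be an optimal solution, so that $N_0\le N^*$. Choose a spanning tree and orient the other $\beta$ edges arbitrarily. Let $\eta<1$ be the largest fractional part of $F_{uv}(\sigma)$ over these oriented edges $uv$ and all nodes $\sigma$.

For each such edge, replace $F_{uv}$ by $\lfloor F_{uv}\rfloor$ and $F_{vu}$ by its negative. The left-hand side of (3) does not decrease at $u$, and it decreases by at most $\eta$ at $v$. To compensate, add $\eta$ to $N$. At every node $\sigma$, also add $\eta$ to $F$ along the tree path from $o$ to $v$. This raises the left-hand side at $v$ by $\eta$ and leaves it unchanged elsewhere.

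We obtain a real solution of value $N_0+\beta\eta$ that is integral outside the spanning tree. Fix these integral variables and move their terms to the right-hand side. What remains is (3) on a tree, with integer data. Lemma B.3 gives an integer solution with

$$N\le N_0+\beta\eta<N^*+\beta.$$

Hence $N\le N^*+\beta-1$, and Lemma 3.1 gives the policy.

**A device for parts (ii) and (iii).** Let all scenarios be distinguishable at time 0. A *demand* for the ball of radius $t$ around $v$ is a round trip that leaves $v$ at time $t$ and lasts beyond the horizon. A scenario consisting of demands can be served exactly when distinct vehicles, initially located in the respective balls, can be assigned to its demands.

**Part (ii).** Take a 3-SAT formula. Replace its $j$th clause $l_1\vee l_2\vee l_3$ by

$$(\xi_{2j-1}\vee\neg\xi_{2j}\vee l_3),\qquad(\neg\xi_{2j-1}\vee l_1),\qquad(\xi_{2j}\vee l_2),$$

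where the $\xi_i$ are new variables. This preserves satisfiability. Add unused variables so that there are $n$ original and $n$ new variables.

Let $G$ consist of two cycles of length $3n+3$ that share only the vertex $o$. Then $\beta=2$. One cycle represents the original variables and the other the new ones. Number the positions on each cycle $0,\dots,3n+3$, with both extremes at $o$. The *window* of variable $i$ is the ball $\{3i-1,3i,3i+1\}$ on its cycle.

Let $N=6n$. The first scenario has one demand for each window and $4n$ demands for $\{o\}$. It forces exactly one vehicle into each window and $4n$ vehicles onto $o$. In particular, the neighbors of $o$ are empty. Call variable $i$ true if its vehicle is at a position at most $3i$.

The *arm* of a positive literal of variable $i$ consists of positions $0,\dots,3i$. It contains $i-1$ window vehicles, plus one if the literal is true. The arm of a negative literal consists of positions $3i+1,\dots,3n+3$. It contains $n-i$ window vehicles, plus one if the literal is true. Call $i-1$ and $n-i$ the respective *base counts*.

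For an arm of length $a$, take the ball of radius $\lceil a/2\rceil$ whose center lies on the arm at distance $\lfloor a/2\rfloor$ from $o$. This ball consists of the arm and possibly some neighbors of $o$. It therefore contains the same vehicles as the arm.

The arms of a clause meet only at $o$. Indeed, if two of its literals lie on the same cycle, one is positive and the other is negative with a larger index.

For each clause, let $c$ be one plus the sum of the base counts of its literals. Create a scenario with $4n+c$ demands for the balls of its arms, with at least $n$ demands for each ball. Serving this scenario requires at least $c$ window vehicles on the arms. That condition is also sufficient: assign the at most $n$ window vehicles of each arm to its own ball, and serve the remaining demands from $o$.

The scenario can thus be served exactly when the clause has a true literal. Hence $N^*\le6n$ if and only if the formula is satisfiable.

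**Part (iii).** Alimonti and Kann (2000) show that minimum dominating set is APX-complete on cubic graphs. Consequently, for some $\varepsilon_0>0$, approximating it within a factor $1+\varepsilon_0$ is NP-hard. Since components can be treated separately, this holds for connected cubic graphs.

Let $G$ be such a graph. For each vertex, create a scenario with one demand for its closed neighborhood. An initial placement admits a policy exactly when it dominates $G$. So $N^*$ is the domination number, and $N^*\ge|V|/4$. It follows that

$$\beta=|V|/2+1\le3N^*.$$

A policy with at most $N^*+\varepsilon_0\beta/3$ vehicles would therefore give a $(1+\varepsilon_0)$-approximate dominating set. □
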